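# A 32% Rule for Aspiration Strategies under a Hazard Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aspiration strategy for the secretary problem passes over the first $k$ of $n$ candidates, sets an aspiration level, and hires the first later candidate who beats it. Mahdian, McAfee and Pennock studied the expected value of the hire when values are drawn independently from an unknown distribution $F$ with a monotone hazard rate. With the level equal to the best sampled value, they showed that the optimal $k$ is at most about $n/\ln n$, as against the classical $n/e$. We determine how far such strategies can be improved when the level may be any function of the sample. The best worst-case ratio to the expected maximum is $1-(\ln\ln\ln n+0.445\ldots+o(1))/\ln n$, and every strategy that attains it explores for $(0.3232\ldots+o(1))\,n$ steps. The ratio is attained by averaging the best $\Theta(\ln\ln n)$ sampled values. The same fraction is optimal when the level may be revised any fixed number of times. If the hazard rate condition is strengthened to concavity of $(1-F)^\beta$ for a fixed $\beta\in(0,1]$, the asymptotically optimal sample sizes for a single level are instead those with $n/\ln n\ll k\ll n$.

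## 1 Introduction

In the secretary problem, an employer interviews $n$ candidates in turn and must accept or reject each on the spot. The classical solution [6] spends an *exploration phase* of $n/e$ interviews without hiring. It takes the best value seen as an *aspiration level* and hires the next candidate who exceeds it. The resulting guarantee of $1/e$ remains optimal when the values are independent draws from an unknown distribution and the goal is to maximize the expected value of the hire, relative to the expected maximum [5].

Mahdian, McAfee and Pennock [12] argued that so long an exploration phase is a product of worst-case distributions. They proved that under a monotone hazard rate, the best sample size for the classical rule is at most about $n/\ln n$. Their bound is tight for the exponential distribution, on which the rule then loses a fraction $(\ln\ln n+o(1))/\ln n$ of the expected maximum. Their analysis optimizes the sample size, but keeps the level equal to the sample maximum.

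Other levels do better. Bajnok and Semov [1] use the $r$-th best sampled value, and find that $k\sim n/e$ minimizes the expected rank of the hire. A rank-based rule of Goldenshluger and Zeevi [7] loses only $O(\ln\ln\ln n/\ln n)$ on exponential values. Braun, Buttkus and Kesselheim [3] show that this is the optimal order for one threshold and a *known* distribution with a monotone hazard rate. Perez-Salazar, Singh and Toriello [13] study a bounded number of thresholds for known, arbitrary distributions.

These results do not say how long one must explore under the hazard rate condition. A strategy can use the numerical values in its sample to extrapolate the tail, and in parametric families a sublinear sample does suffice [9].

In this paper we optimize over all ways of computing the level, and prove a lower bound that is sharp in the constant term. The optimal exploration phase has length $(x^*+o(1))\,n$, where $x^*=0.3232\ldots$ is the root in $(0,1)$ of

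$$\Big(\frac{1-x}{x}\Big)^2=e^{1/(1-x)}. \tag{1}$$

Thus, for aspiration strategies, the hazard rate condition shortens the optimal exploration phase from 36.8% of the candidates to 32.3%, and no further. An optimal level is the average of the best few sampled values. Allowing a fixed number of revisions of the level reduces the loss by two more logarithms per revision, but does not change $x^*$.

Two further results explain the role of $n/\ln n$. With a sample of that size, no single level improves the worst-case ratio of the rule of [12] by more than $O(1/\ln n)$. Under a stronger condition on the tail, $n/\ln n$ is the scale that the sample must exceed for a single level to be asymptotically optimal.

Two of our tools are old. Bounding combinations of order statistics by comparison with the exponential distribution goes back to work on tolerance limits [2, 8]. Convexity arguments are also used in [10] to analyze the sample mean as a posted price. Our lower bound is a change of measure in the style of [11]. What we add is a statistic and a hard distribution for which these two arguments give the same constant.

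## 2 The Model

The values $v_1,\dots,v_n\ge0$ are drawn independently from an unknown distribution $F$ with density $f$. The *hazard rate condition* says that $f/(1-F)$ is non-decreasing on $\{F<1\}$. We allow unbounded values.

An *$m$-level aspiration strategy with sample size $k$*, where $0\le k<n$, rejects the first $k$ candidates and then sets a level $A\in[0,\infty]$. It hires the first subsequent candidate whose value exceeds the current level, or candidate $n$ if nobody was hired earlier. Between arrivals it may replace the level, at most $m-1$ times in all. The levels and the times of replacement may depend on all values seen so far and on private randomness. The strategies of [12] have $m=1$ and $A=\max_{i\le k}v_i$.

Let $\tau$ be the candidate hired, let $M=\max_i v_i$, and let $h=H_n$, where $H_j=\sum_{i\le j}1/i$. The *deficit* of a strategy on $F$ is

$$h\Big(1-\frac{\mathbb E v_\tau}{\mathbb E M}\Big).$$

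For standard exponential values $\mathbb EM=h$, so the deficit is $\mathbb E[M-v_\tau]$. Let $D_m(n,k)$ be the infimum, over $m$-level strategies with sample size $k$, of the worst-case deficit under the hazard rate condition.

The condition makes $-\ln(1-F)$ convex. Inverting this function on the support, we can write $v_i=g(\xi_i)$, where the $\xi_i$ are independent standard exponentials and $g$ is non-negative, continuous, strictly increasing and concave.

We write $v_{(i)}$ and $\xi_{(i)}$ for the $i$-th largest terms *of the sample*. By Rényi's representation [14], $\xi_{(i)}=\sum_{l=i}^kY_l/l$ with independent standard exponentials $Y_l$. In particular,

$$\mathbb E\xi_{(i)}=H_k-H_{i-1},\qquad \operatorname{Var}\xi_{(i)}\le\frac1{i-1}. \tag{2}$$

The $j$-th smallest of $k$ independent uniform variables on $[0,1]$, denoted $U_{(j)}$, has density at most $k^jy^{j-1}e^{-(k-j)y}/(j-1)!$. Hence, when $j^2=o(k)$, we have uniformly in $z\ge0$

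$$\mathbb E e^{-zU_{(j)}}\le\Big(\frac{k}{k-j+z}\Big)^j\le(1+o(1))\Big(1+\frac zk\Big)^{-j}. \tag{3}$$

## 3 Main Result

Let $\ell_0=\ln n$ and $\ell_j=\ln\ln\ell_{j-1}$, so that $\ell_1=\ln\ln\ln n$. Let $\gamma$ be Euler's constant. For $0<x<1$, define

$$\Phi(x)=e\,x\,w(x),\qquad\text{where } w(x)>0 \text{ solves }\ we^{1+w}=\frac{1-x}{x}.$$

**Theorem 1.** *Fix $m\ge1$, and let $n\to\infty$ with $k/n\to x$. If $0<x<1$, then*

$$D_m(n,k)=\ell_m+\gamma-1-\ln\Phi(x)+o(1). \tag{4}$$

*If $x\in\{0,1\}$, then $D_m(n,k)-\ell_m\to\infty$. The function $\Phi$ has its unique maximum $0.4197\ldots$ at the root $x^*$ of (1). Consequently*

$$\min_kD_m(n,k)=\ell_m+0.445\ldots+o(1),$$

*and every sequence of sample sizes that comes within $o(1)$ of this minimum has $k/n\to x^*$.*

*Proof.* The last sentence follows from the others by passing to subsequences along which $k/n$ converges. We first maximize $\Phi$, then prove the lower bound, and then give a matching strategy. Throughout, $n$ is large and $L=\ln\ell_{m-1}$, so that $\ln L=\ell_m$. Put

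$$C(x,w)=\frac{x\,e\,w^2+(1-x)e^{-w}}{1+w}.$$

**Claim 1.** *For $0<x<1$ we have $\Phi(x)=\min_{w>0}C(x,w)$, and $\Phi$ is maximized only at $x^*$. For $x\in\{0,1\}$ we have $\inf_{w>0}C(x,w)=0$.*

*Proof.* Differentiation gives

$$\frac{\partial C}{\partial w}=\frac{2+w}{(1+w)^2}\big(xew-(1-x)e^{-w}\big).$$

So $w(x)$ is the unique minimizer, and substitution gives the value $\Phi(x)$.

Let $w^*=0.4776\ldots$ be the positive root of $ew^2=e^{-w}$. Then $C(x,w^*)$ does not depend on $x$, and $\Phi(x)\le C(x,w^*)$, with equality exactly when $w(x)=w^*$. Since $w^*e^{1+w^*}=1/w^*$, equality means $x/(1-x)=w^*$, which is (1). For $x=0$ let $w\to\infty$, and for $x=1$ let $w\to0$. ∎

For the lower bound, say that a strategy *gives up* if it replaces its first level $A$ or reaches the last candidate. Let $p$ be the conditional probability of giving up, given $A$. The next claim shows that giving up is expensive even when the distribution is known.

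**Claim 2.** *Fix $j\ge1$. For large $n$, every $j$-level strategy run on at most $n$ standard exponential values satisfies*

$$\ln n-\mathbb E[\xi_\tau\mid A]\ \ge\ \min\{\ln n-A-1,\ \ell_{j-1}-3\}, \tag{5}$$

$$\ln n-\mathbb E[\xi_\tau\mid A]\ \ge\ p\,(\ell_{j-1}-3)-1, \tag{6}$$

$$\ln n-\mathbb E\xi_\tau\ \ge\ \ell_j-3. \tag{7}$$

*Proof.* We use induction on $j$. At the moment of giving up, the conditional expected payoff is at most $\ln n-\ell_{j-1}+3$. Indeed, it equals $1$ if only the last candidate remains, and after a replacement (7) applies with $j-1$ levels.

If the strategy does not give up, its conditional expected payoff is $A+1$, by memorylessness. This proves (5). On the same event we may instead bound the payoff by $\ln n+\sum_{i>k}(\xi_i-\ln n)^+$. The sum is independent of $A$ and has mean at most $1$, which proves (6).

Now let $y=\frac13\ln\ell_{j-1}$. If $ne^{-A}\le y$, then $p\ge(1-y/n)^n\ge\ell_{j-1}^{-2/3}$, and the right side of (6) exceeds $\ell_j$. Otherwise the right side of (5) is at least $\ln y-1\ge\ell_j-3$. Averaging over $A$ gives (7). ∎

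Fix $w>0$ and $\varepsilon\in(0,1)$, and set

$$\lambda=\frac{(1-\varepsilon)L}{C(x,w)},\qquad T=\ln\frac n\lambda,\qquad a=T-1.$$

Let $P$ be the standard exponential distribution, and let $Q$ have density

$$Z^{-1}e^{-y-w(y-a)^+}\quad(y\ge0),\qquad Z=1-\frac{w}{1+w}e^{-a}.$$

The hazard rate of $Q$ is $\big(1-\frac w{1+w}e^{y-a}\big)^{-1}$ for $y\le a$, and $1+w$ afterwards. It is non-decreasing and lies in $[1,1+w]$.

Consider any $m$-level strategy with sample size $k$, and let $B$ be the event $A\ge T$. The error terms below do not depend on the strategy.

*Case 1: $P(B)\le L^{-1/2}$.* Apply (5) off $B$ and (6) on $B$. Since $\ln\lambda=\ell_m+O(1)$ and $h=\ln n+\gamma+o(1)$, the deficit on $P$ is at least

$$\gamma+(1-L^{-1/2})(\ln\lambda-1)-o(1)=\ell_m+\gamma-1+\ln\frac{1-\varepsilon}{C(x,w)}-o(1). \tag{8}$$

*Case 2: $P(B)>L^{-1/2}$.* Let $S=\sum_{i\le k}(v_i-a)^+$. Under $P$, this sum has mean $\mu=ke^{-a}=(k/n)e\lambda$ and variance at most $2\mu=O(L)$. Chebyshev's inequality gives $P(S>\mu+L^{4/5})=O(L^{-3/5})$, so

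$$P\big(B\cap\{S\le\mu+L^{4/5}\}\big)\ge\tfrac12L^{-1/2}.$$

The likelihood ratio of the sample under $Q$ against $P$ is $Z^{-k}e^{-wS}\ge\exp\big(\frac{\mu w}{1+w}-wS\big)$. Therefore

$$Q(B)\ge\exp\Big(-\frac{\mu w^2}{1+w}-o(L)\Big).$$

Under $Q$, each later candidate exceeds $T$ with probability $\lambda e^{-w}/(n(1+w)Z)$. If $B$ occurs and none of them does, the strategy gives up. So it gives up with probability at least

$$Q(B)\Big(1-\frac{\lambda e^{-w}}{n(1+w)Z}\Big)^{n-k}\ge e^{-\lambda C(x,w)-o(L)}=\ell_{m-1}^{-1+\varepsilon-o(1)}.$$

The function $g$ that represents $Q$ has $g(0)=0$ and slope in $[1/(1+w),1]$. Mapping the levels by $g^{-1}$ turns our strategy into an $m$-level strategy for the $\xi_i$. Averaging (6) then gives $h-\mathbb E\xi_\tau\ge\ell_{m-1}^{\varepsilon-o(1)}$.

The bounds on the slope give $M-v_\tau\ge(\max_i\xi_i-\xi_\tau)/(1+w)$ and $\mathbb EM\le h$. Hence the deficit on $Q$ is at least $\ell_{m-1}^{\varepsilon-o(1)}$. This exceeds (8), because $\ell_m=\ln\ln\ell_{m-1}$.

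Thus (8) is a lower bound on $D_m(n,k)$. Letting $\varepsilon\to0$ and optimizing $w$ by Claim 1 proves the lower bound in (4), as well as the assertion for $x\in\{0,1\}$.

We now construct a matching strategy for $0<x<1$. Divide the candidates after the sample into consecutive blocks numbered $m,m-1,\dots,1$. Each block $j<m$ has $s=\lfloor n/L\rfloor$ candidates. Block $m$, which comes first, has the other $N=n-k-(m-1)s$. From now on let $w$ solve $we^{1+w}=N/k$, so that $w\to w(x)$. In block $m$ use the level

$$A=\frac1r\sum_{i=1}^rv_{(i)},\qquad r=\Big\lceil\frac{L+\sqrt L}{w}\Big\rceil .$$

In block $j<m$ use the level $v_{(r_j)}$, where $r_j=\lceil(\ln\ell_{j-1})^3\rceil$.

The strategy is invariant under scaling, so we may assume $g(h)=h$. Concavity gives $g(y)\ge\min\{y,h\}$ and $\mathbb EM\le g(h)=h$. The deficit is therefore at most $h-\mathbb Ev_\tau$. All error terms below are uniform in $g$. Put

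$$u=\xi_{(r+1)},\qquad t=\frac1r\sum_{i=1}^r\xi_{(i)},\qquad b=t-u.$$

In Rényi's representation $rb=Y_1+\dots+Y_r$, so $b$ is independent of $u$. By Jensen's inequality, $A\le g(t)$.

**Claim 3.** *Let $G_j$ be the event that nobody in block $j$ exceeds the level of that block. Then $\Pr(G_j)=o(1/\ell_{j-1})$ for $1\le j\le m$.*

*Proof.* For $j<m$, the event says that the best $r_j$ candidates of the sample and block $j$ together all belong to the sample. Since $L\le\ln\ell_{j-1}$, its probability is at most

$$\Big(\frac k{k+s}\Big)^{r_j}\le e^{-r_js/n}\le e^{-(\ln\ell_{j-1})^2/2}.$$

In block $m$, each candidate exceeds $A$ with conditional probability at least $e^{-t}=e^{-b}e^{-u}$. The variable $e^{-u}$ is distributed as $U_{(r+1)}$. Conditioning on $b$ and applying (3) gives

$$\Pr(G_m)\le\mathbb E\exp(-Ne^{-b}e^{-u})\le(1+o(1))\,\mathbb E\big(1+we^{1+w-b}\big)^{-r}.$$

The weighted arithmetic-geometric mean inequality gives

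$$1+we^{1+w-b}\ge(1+w)\,e^{w}\,e^{-wb/(1+w)}.$$

Since $\mathbb Ee^{rbw/(1+w)}=(1+w)^r$, we obtain $\Pr(G_m)\le(1+o(1))e^{-rw}=o(e^{-L})$, as required. ∎

It remains to show that concavity of $g$ does not make the level too low. Given the sample, let $R=h-\mathbb E[v\mid v>A]$, where $v$ is a fresh value. By (2),

$$\Delta:=h-\mathbb Et-1=H_n-H_k+H_r-2=\ell_m+\gamma-1-\ln\Phi(x)+o(1).$$

**Claim 4.** $\mathbb ER^+\le\Delta+o(1)$.

*Proof.* If $u\ge h$, then $A\ge h$ and $R\le0$. We always have $R\le h$, and (2) with Chebyshev's inequality gives $\Pr(u<h-\sqrt h)=O(1/(rh))$. These two ranges contribute $o(1)$, so fix a sample with $h-\sqrt h\le u<h$.

Write $A=g(t')$ with $t'\le t$, and let $Y$ be a fresh standard exponential. Then $\mathbb E[v\mid v>A]=\mathbb E_Y\,g(t'+Y)$. The increments of a concave function are non-increasing, so

$$R\le g(h)-\frac1r\sum_{i=1}^rg(\xi_{(i)})-\mathbb E_Y\big[g(t+Y)-g(t)\big]. \tag{9}$$

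The right side is linear in $g$, vanishes on constants, and uses $g$ only on $[u,\infty)$. On that interval $g(y)$ equals a constant plus $\int\min\{y,z\}\,d\nu(z)$, for a positive measure $\nu$ on $(u,\infty]$. Its total mass is

$$g'(u+)\le\frac{g(u)}u\le\frac h{h-\sqrt h}.$$

Thus (9) reads $R\le\int\kappa\,d\nu$, where

$$\kappa(z)=\min\{h,z\}-t+\frac1r\sum_{i=1}^r(\xi_{(i)}-z)^+-1+e^{-(z-t)^+}.$$

This function has three properties.

1. For $u\le z\le\min\{t,h\}$, it equals $\frac1r\sum_{i\le r}(z-\xi_{(i)})^+$, which is at most $b$.
2. If $t<h$, it is convex on $[t,h]$.
3. It is non-increasing on $[h,\infty]$.

Hence $\kappa\le b$ if $t\ge h$, and $\kappa\le\max\{b,\kappa(h)\}$ if $t<h$. In both cases $\kappa\le K$, where

$$K=\max\{b,\ h-t-1\}+\min\{1,e^{t-h}\}+\frac1r\sum_{i=1}^k(\xi_i-h)^+\ \ge 0.$$

The variables $b$ and $h-t-1$ have variances $O(1/r)$ and means $1$ and $\Delta\to\infty$, respectively. So the first term of $K$ has mean $\Delta+o(1)$, and the second has mean $o(1)$. The third has mean $ke^{-h}/r\le1/r$. Since $\Delta=o(\sqrt h)$,

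$$\mathbb ER^+\le\frac h{h-\sqrt h}\,\mathbb EK+o(1)=\Delta+o(1).\qquad∎$$

We now add up the contributions to $\mathbb E[h-v_\tau]$. Hires that exceed the level in block $m$ contribute at most $\mathbb ER^+$.

A hire that exceeds the level in block $j<m$ requires $G_{j+1}$, and has $h-v_\tau\le(h-\xi_{(r_j)})^+$. By (2) and Claim 3, such hires contribute at most

$$\big(h-\mathbb E\xi_{(r_j)}\big)\Pr(G_{j+1})+\sqrt{\operatorname{Var}\xi_{(r_j)}}=O(\ell_j)\cdot o(1/\ell_j)+o(1)=o(1).$$

The event that no level is exceeded contributes at most $h\Pr(G_1)=o(1)$. By Claim 4 the deficit is at most $\Delta+o(1)$, which completes the proof of Theorem 1. ∎

The lower bound uses only two distributions, and both have log-concave densities. Conditioning them on $[0,n]$ changes the deficits by $o(1)$, so the theorem also holds for bounded values.

What does the constant term in (4) measure? It corresponds to a constant factor in the number of candidates. The lower bound argument with $w=0$ and $\lambda=(1-\varepsilon)L$ involves only $P$. It shows that an $m$-level searcher who *knows* that the values are standard exponential earns at most $\ln n-\ell_m+1+o(1)$. On the same values, our strategy earns at least $\ln(\Phi(x)n)-\ell_m+1-o(1)$. So, up to $o(1)$, it does as well as any informed $m$-level searcher with $\Phi(x)n$ candidates. We call $\Phi(x)$ its *efficiency*.

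For comparison, consider the single level $v_{(r)}$ used in [1]. This strategy reaches the last candidate exactly when the best $r$ of the first $n-1$ candidates lie in the sample. Ranks are independent of order statistics, so its payoff on standard exponential values is

$$1+H_k-H_{r-1}-\frac{\binom kr}{\binom{n-1}r}\,(H_{n-1}-H_{r-1}). \tag{10}$$

When $k/n\to x\in(0,1)$, the best $r$ brings the ratio of binomial coefficients down to $(\ln n)^{-1+o(1)}$. Thus $r\sim\ln\ln n/\ln(1/x)$, and the efficiency is $x\ln(1/x)$. Table 1 compares the two levels.

| Fraction explored $x$ | 0.01 | 0.1 | 0.2 | $x^*$ | $1/e$ | 0.5 |
|---|---|---|---|---|---|---|
| $r$-th best value | 0.046 | 0.230 | 0.322 | 0.365 | **0.368** | 0.347 |
| Average of the best $r$ | 0.071 | 0.299 | 0.390 | **0.420** | 0.417 | 0.378 |

**Table 1.** Limiting efficiency of two aspiration levels, each with its own choice of $r$

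The error terms in Theorem 1 decay slowly, and we make no claim about the optimal fraction at practical sizes. The benefit of a long sample, however, is visible there. For a million exponential candidates, (10) gives 81.5% of the expected maximum for the best rule of [12]. It gives 85.7% when the level is the third best of the first 30%.

The next result shows that a better single level cannot make up for a short sample. Its range includes the sample size that is optimal for exponential values in [12].

**Theorem 2.** *Uniformly for $ne^{-\sqrt{\ln n}}\le k\le n/\ln n$, we have $D_1(n,k)=\ln(n/k)+O(1)$, and the sample maximum attains this bound.*

*Proof.* Let $\Lambda=\ln(n/k)$. The sample maximum is never exceeded with probability $k/n$. Normalizing $g(h)=h$ as before, its deficit is at most

$$\mathbb E(h-\xi_{(1)})^++\frac{hk}n\le h-H_k+ke^{-h}+\frac{hk}n=\Lambda+O(1).$$

For the lower bound it suffices to consider a strategy whose worst-case deficit is at most $\Lambda$. For $\ln k\le z\le\ln n$, let $P_z$ be $P$ conditioned on $[0,z]$. It satisfies the hazard rate condition and has $\mathbb EM\le h$.

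Under $P_z$, a value exceeds $\frac34\ln n$ with probability at least $\frac12n^{-3/4}$. So the best of the $n-k$ later values exceeds the last one by at least $\frac12\ln n$ in expectation. If $A\ge z$, the last candidate is hired. Therefore $P_z(A\ge z)\le2\Lambda/\ln n$.

Under $P$, the sample leaves $[0,z]$ with probability at most $ke^{-z}$. Hence $P(A\ge z)\le ke^{-z}+2\Lambda/\ln n$, and integration gives

$$\mathbb E_P\min\{A,\ln n\}\le\ln k+1+2\Lambda^2/\ln n\le\ln k+3.$$

By (5) and (6), the expected payoff given $A$ is at most $\min\{A,\ln n\}+3$. The deficit on $P$ is thus at least $\Lambda-6$. ∎

Finally, a sublinear sample is optimal for thinner tails. Fix $0<\beta\le1$, and consider the distributions whose support is a bounded interval on which $(1-F)^\beta$ is concave. They satisfy the hazard rate condition, which is the limiting form of this requirement as $\beta\to0$. Let $\delta_\beta(n,k)$ be the infimum, over one-level strategies with sample size $k$, of the worst relative loss $1-\mathbb Ev_\tau/\mathbb EM$ in this class. Put

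$$q_0=\frac{\beta\ln n}n,\qquad\delta_0=\frac{q_0^\beta}{1+\beta}.$$

**Theorem 3.** *Fix $0<\beta\le1$. Every sequence of sample sizes has $\delta_\beta(n,k)\ge(1-o(1))\,\delta_0$. Moreover, $\delta_\beta(n,k)\sim\delta_0$ if and only if $k/n\to0$ and $(k\ln n)/n\to\infty$.*

*Proof.* For the lower bounds we may assume $k/n\to x$. Take $v=1-U^\beta$ with $U$ uniform. Then $1-n^{-\beta}\le\mathbb EM\le1$, so the relative loss is at least $1-\mathbb Ev_\tau-o(\delta_0)$. Let $q=q(A)$ be the probability that such a value exceeds $A$, and let $p=(1-q)^{n-k-1}$. Then

$$(1+\beta)\,\mathbb E[1-v_\tau\mid A]=(1-p)q^\beta+p\ge\max\{q^\beta,p\}. \tag{11}$$

Fix $\theta>0$ with $\theta(1-x)<1$. If $q\le\theta q_0$, then $p\ge n^{-\beta\theta(1-x)-o(1)}\ge(\theta q_0)^\beta$. So (11) is at least $(\theta q_0)^\beta$ for every $A$. Letting $\theta\uparrow1$ proves the first assertion. If $x>0$ we may take $\theta>1$, so $k/n\to0$ is necessary.

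Suppose next that $k=O(n/\ln n)$ along a subsequence. Condition the above distribution on $U\ge2q_0$. The result is in the class, because $(z^{1/\beta}-2q_0)^\beta$ has the non-increasing derivative $(1-2q_0z^{-1/\beta})^{\beta-1}$.

Under the conditioned distribution, a level with $q(A)\le2q_0$ is never exceeded and earns at most $1/2$ in expectation, while $\mathbb EM\to1$. A strategy with relative loss $o(1)$ must therefore have $q(A)>2q_0$ with probability at least $1/2$. Under the original distribution, this event has probability at least $\frac12(1-2q_0)^k\ge c$ for a constant $c>0$. By (11) and the preceding bound for every $A$, the relative loss is at least $(1+c(2^\beta-1)-o(1))\,\delta_0$. So $(k\ln n)/n\to\infty$ is necessary too.

For sufficiency, fix $\eta>0$ and let $j=\lceil\ln^2n\rceil$ and $\rho=(1+\eta)q_0k/j=o(1)$. Use the level

$$A=(1-\rho^\beta)\,v_{(1)}+\rho^\beta\,v_{(j)}.$$

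Scale the top of the support to $1$. Then $v_i=1-\psi(U_i^\beta)$, where the $U_i$ are uniform and $\psi:[0,1]\to[0,1]$ is convex and increasing with $\psi(0)=0$. In particular $\psi(yz)\le y\psi(z)\le yz$ for $y,z\in[0,1]$. It follows that

$$1-A\ge\rho^\beta\psi(U_{(j)}^\beta)\ge\psi\big((\rho U_{(j)})^\beta\big).$$

So a fresh value exceeds $A$ with probability $q\ge\rho U_{(j)}$. By (3), the probability that the level is never exceeded is at most

$$(1+o(1))\Big(1+\frac{(n-k)\rho}k\Big)^{-j}=n^{-(1+\eta)\beta+o(1)}=o(\delta_0).$$

A value that exceeds $A$ falls short of $1$ on average by

$$\mathbb E_U\,\psi(q^\beta U^\beta)\le\frac{\psi(q^\beta)}{1+\beta}=\frac{1-A}{1+\beta}.$$

By Jensen's inequality and the assumption $kq_0\to\infty$,

$$\mathbb E[1-A]\le\mathbb EU_{(1)}^\beta+\rho^\beta\,\mathbb EU_{(j)}^\beta\le k^{-\beta}+(\rho j/k)^\beta=\big((1+\eta)^\beta+o(1)\big)q_0^\beta.$$

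The relative loss is therefore at most $1-\mathbb Ev_\tau\le((1+\eta)^\beta+o(1))\,\delta_0$, uniformly over the class. Letting $\eta\to0$ completes the proof. ∎

Thus, for a single level, the conclusion of [12] that one should explore a vanishing fraction of the candidates holds for each fixed $\beta\in(0,1]$. Under the hazard rate condition alone, the optimal fraction is $x^*$. Our lower bounds do not cover strategies whose number of levels grows with $n$. Such strategies can hire a candidate of bounded expected rank [4].
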